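# A Short Proof of the First Phase Transition Theorem for Information Bottleneck Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gedeon, Parker and Dimitrov showed that the uniform quantizer stops being a local maximum of both the Information Distortion and the Information Bottleneck cost functions at $\beta=1/\lambda_2$, where $\lambda_2$ is the second eigenvalue of a stochastic matrix built from the data. We give a short proof of this theorem for every joint distribution on finite alphabets and every number $N\ge2$ of classes. The proof does not differentiate either cost function. Jensen's inequality places each mutual information between two multiples of a variance, and these bounds compare the values of the cost functions directly. For $\beta\ne1/\lambda_2$ the comparison holds on an explicit neighborhood of the uniform quantizer. The degeneracy of the Information Bottleneck Hessian requires no separate treatment.

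**Keywords:** information bottleneck; information distortion; phase transition; maximal correlation; Jensen's inequality

---

## 1. Introduction

The purpose of this paper is to prove the main theorem of Gedeon, Parker and Dimitrov [1, Theorem 4.1] by as direct an argument as possible. That theorem tells an annealing algorithm when to leave its starting point, and in which direction.

Two optimization problems are involved. In both, a pair $(X,Y)$ of finite random variables is given, and $Y$ is compressed to a variable $T$ with $N$ values by a quantizer $q(t|y)$. The Information Distortion problem [2] is

$$\max_{q\in\Delta}F_H(q),\qquad F_H:=H(T|Y)+\beta I(X;T), \tag{1}$$

and the Information Bottleneck problem [3] is

$$\max_{q\in\Delta}F_I(q),\qquad F_I:=-I(Y;T)+\beta I(X;T). \tag{2}$$

Here $\Delta$ is the set of all quantizers and $\beta\ge0$. At $\beta=0$ both problems are solved by the uniform quantizer $q_{1/N}\equiv1/N$. The theorem says that $q_{1/N}$ is a local maximum of both for $\beta<1/\lambda_2$ and of neither for $\beta>1/\lambda_2$, where $\lambda_2$ is defined in Section 2.1.

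### 1.1. Outline of the Argument and of Earlier Work

The proof in [1] computes three Hessians, converts the condition for a nontrivial kernel into two generalized eigenvalue problems, and solves these on an invariant subspace. Shorter second-order calculations are known. The number $\lambda_2$ is the square of the maximal correlation of $X$ and $Y$ [4]. Anantharam, Gohari, Kamath and Nair [5, Theorem 4] show in a few lines that it is the threshold at which the Hessian of a difference of entropies becomes semidefinite. Wu, Fischer, Chuang and Tegmark [6] use the second variation in the quantizer to prove instability for $\beta>1/\lambda_2$ in problem (2).

These calculations do not by themselves prove stability for $\beta<1/\lambda_2$. The function $F_I$ vanishes on an $(N-1)$-dimensional family of quantizers through $q_{1/N}$, so its Hessian there is never definite. Semidefiniteness is not enough: $2s^2u-u^2$ vanishes on the line $u=0$ and has a negative semidefinite Hessian at the origin, yet it is positive when $u=s^2\neq0$. A second-order proof therefore needs a further step that controls the Taylor remainder near the flat directions. One way to supply it is the limit theorem of Makur and Zheng [7, Theorem 7], by which the contraction coefficient of relative entropy, restricted to shrinking neighborhoods of the input distribution, tends to $\lambda_2$.

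We replace both the second-order calculation and this further step by a single inequality. Section 2 contains that inequality and the necessary linear algebra, and Section 3 deduces the theorem. The only tools are the spectral theorem, Jensen's inequality and the formula $(u\ln u)''=1/u$. Section 4, which the main proof does not use, recovers the eigenvalue description of critical values at other strictly positive quantizers [1, Theorem 5.3].

The ingredients are classical. Lemma 2.1 is Rényi's description of maximal correlation [4]. Lemma 2.2 is Hölder's estimate of the defect in Jensen's inequality [8] (see [9, Chapter 6]), applied to $u\ln u$. Comparing entropy with variance is a standard technique for strong data processing inequalities [7,10], and [7] is the closest earlier work in method. Our contribution is the observation that Hölder's estimate, used with the same interval for both informations, proves both halves of the theorem for both cost functions, with an explicit radius.

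Throughout, the theorem concerns *local* maxima. The uniform quantizer can stop being a global maximum of (2) at a smaller value of $\beta$ [5,11].

## 2. Formulation of the Problem

We discard symbols of probability zero, so that $p(x)>0$ and $p(y)>0$. Let $Y$ take $K\ge2$ values and let $N\ge2$. The joint law is $p(x,y,t)=p(x,y)q(t|y)$, and $q_t$ denotes the function $y\mapsto q(t|y)$. Logarithms are natural; another base only rescales the cost functions.

Since $I(Y;T)=H(T)-H(T|Y)$, the two cost functions are related by

$$F_H=F_I+H(T). \tag{3}$$

In particular, $F_I(q_{1/N})=0$ and $F_H(q_{1/N})=\ln N$.

### 2.1. The Matrix $Q$

The matrix in the theorem is the $K\times K$ matrix

$$Q_{yy'}:=\sum_x p(x|y)\,p(y'|x).$$

For functions $f,g$ of $y$, put $\langle f,g\rangle:=\sum_yp(y)f(y)g(y)$ and $(Pf)(x):=E[f(Y)\mid X=x]$.

**Lemma 2.1** *The matrix $Q$ has a $\langle\cdot,\cdot\rangle$-orthonormal basis of eigenvectors $v_1=\mathbf 1,v_2,\dots,v_K$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_K\ge0$. If $f=\sum_kc_kv_k$, then*

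$$\operatorname{Var}f=\sum_{k\ge2}c_k^2,\qquad \operatorname{Var}Pf=\sum_{k\ge2}\lambda_kc_k^2. \tag{4}$$

**Proof.** By the definition of $Q$, we have $Q\mathbf 1=\mathbf 1$ and $\langle f,Qg\rangle=E[Pf\cdot Pg]$. Hence $Q$ is self-adjoint, and $0\le\langle f,Qf\rangle\le\langle f,f\rangle$ because $(Pf)^2\le P(f^2)$. The spectral theorem gives the basis. Finally, $Ef=E[Pf]=c_1$, $E[f^2]=\sum_k c_k^2$ and $E[(Pf)^2]=\sum_k\lambda_kc_k^2$. □

### 2.2. Information and Variance

The conditional probability of the class $t$ is $q_t(y)$ given $Y=y$, and $Pq_t(x)$ given $X=x$. Define

$$V_Y:=\sum_t\operatorname{Var}q_t,\qquad V_X:=\sum_t\operatorname{Var}Pq_t .$$

**Lemma 2.2** *If all entries of $q$ lie in $[a,b]$, where $a>0$, then for $Z=X$ and for $Z=Y$,*

$$\frac{V_Z}{2b}\le I(Z;T)\le\frac{V_Z}{2a}. \tag{5}$$

**Proof.** Let $\varphi(u)=u\ln u$ and $U_t=p(t|Z)$. Then

$$I(Z;T)=\sum_t\big(E\varphi(U_t)-\varphi(EU_t)\big). \tag{6}$$

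Each value of $U_t$ is an entry of $q$ or an average of entries, so it lies in $[a,b]$. Since $\varphi''(u)=1/u$, on this interval $\varphi(u)-u^2/(2b)$ is convex and $\varphi(u)-u^2/(2a)$ is concave. Jensen's inequality for these two functions places the $t$-th term of (6) between $\operatorname{Var}U_t/(2b)$ and $\operatorname{Var}U_t/(2a)$. □

## 3. Loss of Stability of the Uniform Solution $q_{1/N}$

We measure the distance to $q_{1/N}$ by $\delta(q):=\max_{t,y}|Nq(t|y)-1|$, and we set

$$r:=\frac{|1-\beta\lambda_2|}{1+\beta\lambda_2}.$$

Thus $0<r\le1$ unless $\beta\lambda_2=1$. If $\lambda_2=0$, we read $1/\lambda_2$ as $\infty$.

**Theorem 3.1** *For both problems (1) and (2), the quantizer $q_{1/N}$ is a local maximum when $\beta<1/\lambda_2$ and is not one when $\beta>1/\lambda_2$. More precisely, let $q\in\Delta$ satisfy $\delta(q)<r$.*

*(a) If $\beta\lambda_2<1$, then $F_I(q)\le F_I(q_{1/N})$ and $F_H(q)\le F_H(q_{1/N})$. Equality holds for $F_I$ only if $q(t|y)$ does not depend on $y$, and for $F_H$ only if $q=q_{1/N}$.*

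*(b) If $\beta\lambda_2>1$ and $q_t=\frac1N+s_tv_2$, where the numbers $s_t$ sum to zero and are not all zero, then $F_I(q)>F_I(q_{1/N})$ and $F_H(q)>F_H(q_{1/N})$.*

*Moreover, the eigenvectors $v_2,\dots,v_K$ are perpendicular to $p=(p(y_1),\dots,p(y_K))^T$.*

**Proof.** The last claim is $p\cdot v_k=\langle v_1,v_k\rangle=0$. For the others, we apply (5) with $a=(1-\delta(q))/N$ and $b=(1+\delta(q))/N$.

(a) Here $\delta(q)<r$ says that $\beta\lambda_2b<a$, and (4) gives $V_X\le\lambda_2V_Y$. Therefore

$$F_I(q)\le\frac{\beta V_X}{2a}-\frac{V_Y}{2b}\le\Big(\frac{\beta\lambda_2}{a}-\frac1b\Big)\frac{V_Y}{2}\le0.$$

Equality forces $V_Y=0$, so that every $q_t$ is constant. The claim for $F_H$ follows from (3), because $H(T)\le\ln N$ with equality only when $T$ is uniform.

(b) Here $\delta(q)<r$ says that $\beta\lambda_2a>b$, and (4) gives $V_X=\lambda_2V_Y$ with $V_Y=\sum_ts_t^2>0$. Therefore

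$$F_I(q)\ge\frac{\beta V_X}{2b}-\frac{V_Y}{2a}=\Big(\frac{\beta\lambda_2}{b}-\frac1a\Big)\frac{V_Y}{2}>0.$$

Since $Ev_2=0$, the variable $T$ is uniform, and (3) gives $F_H(q)>\ln N$. Scaling the $s_t$ produces such quantizers arbitrarily close to $q_{1/N}$. □

If $\lambda_k<1$, then every eigenvector for $\lambda_k$ is perpendicular to $p$, by self-adjointness. If $\lambda_2=1$, the eigenspace contains $\mathbf 1$, so the last claim necessarily refers to a choice of eigenvectors.

The two corollaries drawn in [1] follow at once.

**Corollary 3.2** *The value of $\beta$ at which $q_{1/N}$ loses local maximality is the same for (1) and (2), and for all $N\ge2$.*

**Proof.** The matrix $Q$ depends only on $p(x,y)$. □

**Corollary 3.3** *For $0\le\beta\le1$, the quantizer $q_{1/N}$ is a global maximum of (1) and (2).*

**Proof.** We have $\varphi(Pq_t)\le P\varphi(q_t)$ by convexity, so (6) gives the data processing inequality $I(X;T)\le I(Y;T)$. Hence $F_I\le0$, and $F_H\le\ln N$ by (3). □

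**Remark 3.4** At $\beta=1/\lambda_2$ itself, either behavior can occur. If $X=Y$, then $\lambda_2=1$, and $q_{1/N}$ is a maximum at $\beta=1$ by Corollary 3.3.

For the opposite behavior, let $Y$ be uniform on $\{-1,1\}$ and let $X\in\{0,1\}$, with $\Pr(X=1|Y=1)=\frac12$ and $\Pr(X=1|Y=-1)=0$. Then $v_2(y)=y$, and $Pv_2$ takes the values $1$ and $-\frac13$ with probabilities $\frac14$ and $\frac34$. Thus $\lambda_2=E[(Pv_2)^2]=\frac13$ and $E[(Pv_2)^3]=\frac29$, while $E[v_2^3]=0$. Take $N=\beta=3$ and $q_t(y)=(1+\epsilon s_ty)/3$ with $s=(1,1,-2)$. Inserting $\varphi(1+u)=u+\frac{u^2}2-\frac{u^3}6+O(u^4)$ into (6) gives

$$F_H(q)-\ln3=F_I(q)=\tfrac29\epsilon^3+O(\epsilon^4),$$

so $q_{1/3}$ is not a local maximum of either problem.

## 4. Critical Values in the General Case

Lemma 2.1 also gives the description in [1, Theorem 5.3] of the values of $\beta$ at which the Hessians degenerate. That statement is about Hessians, so here we do differentiate. The second-variation formula below appears for $F_I$ in the work of Wu and Fischer [12].

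Fix a quantizer $q$ with all entries positive, so that the Hessians exist. As in [1], they are taken in all $NK$ variables, with the cost functions extended to positive arrays by (3), (6) and $H(T)=-\sum_t\varphi(Eq_t)$.

Let $E_t$, $\operatorname{Var}_t$, $P_t$ and $Q^t$ be the objects of Section 2.1 for the conditional law $p(x,y|t)$. The matrix

$$Q^t_{yy'}=\sum_xp(x|y)\,p(y'|x,t)$$

is the transpose of the block $V^t(q)$ of [1]. Denote its eigenvalues by $1=\lambda_1^t\ge\dots\ge\lambda_K^t$ and its eigenbasis from Lemma 2.1 by $v_1^t,\dots,v_K^t$.

**Theorem 4.1** *Let $q\in\Delta$ have positive entries, and let $n(\beta)$ be the number of pairs $(t,k)$ with $k\ge2$ and $\beta\lambda_k^t=1$. Then*

$$\dim\ker d^2F_H(q)=n(\beta),\qquad\dim\ker d^2F_I(q)=N+n(\beta).$$

**Proof.** Each cost function is a sum over $t$ of a function of $q_t$, so we may treat one class at a time. Replace $q_t$ by $q_t(1+\epsilon g)$, where $g=\sum_kc_kv_k^t$. This multiplies $Pq_t$ by $1+\epsilon P_tg$ and $Eq_t$ by $1+\epsilon E_tg$.

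The second derivative of $\varphi(u(1+\epsilon w))$ at $\epsilon=0$ is $uw^2$. Hence $E\varphi(q_t)$, $E\varphi(Pq_t)$ and $\varphi(Eq_t)$ have second derivatives $p(t)E_t[g^2]$, $p(t)E_t[(P_tg)^2]$ and $p(t)(E_tg)^2$, respectively. By (6) and (4), the second derivative of $F_I$ is

$$p(t)\big(\beta\operatorname{Var}_tP_tg-\operatorname{Var}_tg\big)=p(t)\sum_{k\ge2}(\beta\lambda_k^t-1)\,c_k^2 .$$

By (3), the second derivative of $F_H$ has the additional term $-p(t)c_1^2$. The map $c\mapsto q_tg$ is a linear isomorphism of $\mathbf R^K$, so we have diagonalized both quadratic forms. Counting their zero coefficients gives the result. □

**Remark 4.2** The critical values are therefore the reciprocals of the nonzero $\lambda_k^t$ with $k\ge2$. For $F_I$, a critical value is one at which the kernel has dimension at least $N+1$. In [1, Theorem 5.3] this bound is printed as $d(q)+1$, where $d(q)\le N-1$. Since the kernel always has dimension at least $N$, the bound should be read as $N+1$.

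## 5. Conclusions

For finite alphabets, the location of the first local phase transition follows from two comparisons. Lemma 2.2 compares information with variance, at the cost of a factor $b/a$ that is close to one near $q_{1/N}$. Lemma 2.1 compares the two variances, with the sharp constant $\lambda_2$. Together they give

$$I(X;T)\le\frac ba\,\lambda_2\,I(Y;T)$$

for every quantizer with entries in $[a,b]$, $a>0$. Without the factor $b/a$ this inequality is false in general [5], which is why the theorem is local.

The flat directions of $F_I$ cause no difficulty, because the error in (5) is itself a multiple of the variance and vanishes along them. The Information Distortion problem adds only the term $H(T)$, which is largest at $q_{1/N}$ and constant along the unstable directions of Theorem 3.1(b). This explains why the two problems share one threshold.

## References and Notes

Several of the works below interchange the letters $X$ and $Y$ relative to [1], whose convention we follow.

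1. Gedeon, T.; Parker, A.E.; Dimitrov, A.G. The mathematical structure of information bottleneck methods. *Entropy* **2012**, *14*, 456–479.
2. Dimitrov, A.G.; Miller, J.P. Neural coding and decoding: Communication channels and quantization. *Netw. Comput. Neural Syst.* **2001**, *12*, 441–472.
3. Tishby, N.; Pereira, F.C.; Bialek, W. The information bottleneck method. In Proceedings of the 37th Allerton Conference on Communication, Control, and Computing, 1999.
4. Rényi, A. On measures of dependence. *Acta Math. Acad. Sci. Hungar.* **1959**, *10*, 441–451.
5. Anantharam, V.; Gohari, A.; Kamath, S.; Nair, C. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. **2013**, arXiv:1304.6133.
6. Wu, T.; Fischer, I.; Chuang, I.L.; Tegmark, M. Learnability for the information bottleneck. **2019**, arXiv:1907.07331.
7. Makur, A.; Zheng, L. Linear bounds between contraction coefficients for $f$-divergences. **2015**, arXiv:1510.01844.
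8. Hölder, O. Ueber einen Mittelwerthssatz. *Nachr. Ges. Wiss. Göttingen* **1889**, 38–47.
9. Steele, J.M. *The Cauchy–Schwarz Master Class*; Cambridge University Press: Cambridge, UK, 2004.
10. Raginsky, M. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. **2014**, arXiv:1411.3575.
11. Ngampruetikorn, V.; Schwab, D.J. Perturbation theory for the information bottleneck. **2021**, arXiv:2105.13977.
12. Wu, T.; Fischer, I. Phase transitions for the information bottleneck in representation learning. **2020**, arXiv:2001.01878.
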